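# On the Largest Ansatz Spaces for Rectangular Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Kronecker ansatz spaces of Faßbender and Saltenberger are defined by one linear equation with right-hand side $\alpha P(\lambda)$, $\alpha\in\mathbb R$, and for every $P$ almost all of their elements are strong linearizations. We ask how large spaces with these two properties can be for real $m\times n$ matrix polynomials of degree $k\ge2$ with $m<n$. For pencils of size $(m+s)\times(n+s)$, where necessarily $s\ge(k-1)m$, the maximal dimension is $(n+s)(2s-(k-1)m)+1$, and the extremal ansatz is unique up to strict equivalence. Only one of the $k$ block Kronecker ansatz spaces is extremal.

Since the extremal spaces may lose the minimal indices, we construct a second family that retains them. If $\epsilon\ge1$ and $n-\lceil \epsilon n/(\eta+2)\rceil\ge(\eta+2)m$, it has the largest dimension of any ansatz containing an $(\epsilon,n,\eta,m)$-block Kronecker pencil of every $P$. For the other parameters we obtain an upper bound that is exact for $\eta=0$, and asymptotically exact as $n\to\infty$ with $m,\epsilon,\eta$ fixed.

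## 1. Introduction

A standard way to treat a matrix polynomial
$$P(\lambda)=\sum_{i=0}^kP_i\lambda^i,\qquad P_i\in\mathbb R^{m\times n},$$
is to replace it by a strong linearization. For square polynomials, the ansatz spaces $\mathbb L_1(P)$ and $\mathbb L_2(P)$ of [10] supply a whole vector space of candidates. Faßbender and Saltenberger [7] carried this idea over to rectangular polynomials.

Let $\Lambda_j=[\lambda^j\ \cdots\ \lambda\ \ 1]^T$, and let $L_j$ be the $j\times(j+1)$ pencil with $-1$ on the diagonal and $\lambda$ on the superdiagonal. For $k=\epsilon+\eta+1$ put
$$a=\eta m,\quad b=\epsilon n,\quad X=\Lambda_\epsilon\otimes I_n,\quad Y=\Lambda_\eta^T\otimes I_m,\quad K_1=L_\epsilon\otimes I_n,\quad K_2=L_\eta^T\otimes I_m .$$
The *block Kronecker ansatz space* $\mathbb G_{\eta+1}(P)$ consists of the pencils $\mathcal L$ with
$$(Y\oplus I_b)\,\mathcal L\,(X\oplus I_a)=\alpha P\oplus0_{b\times a}\quad\text{for some }\alpha\in\mathbb R. \tag{1}$$
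These pencils have size $(m+s)\times(n+s)$ with $s=a+b$. By [7], almost all of them are strong linearizations of $P$, and
$$\dim\mathbb G_{\eta+1}(P)=s^2+an+bm+1. \tag{2}$$
The space contains the $(\epsilon,n,\eta,m)$-block Kronecker pencils of $P$ from [5], that is, the pencils
$$\mathcal B(M)=\begin{bmatrix}M&K_2\\K_1&0\end{bmatrix}\quad\text{with}\quad\Phi(M):=YMX=P .$$

The same family was found independently in [1]. Das and Bora [2] later extended $\mathbb L_1$ and $\mathbb L_2$ to rectangular polynomials. Their spaces have dimension $k(k-1)mn+k$, but consist of $km\times kn$ pencils that must be trimmed to become linearizations. We are not aware of an upper bound on the dimension of rectangular ansatz spaces in the literature.

In this paper we determine how far (2) can be improved when $m<n$. The case $m>n$ follows by transposition. We allow any linear equation in place of (1), provided that it has a scalar parameter $\alpha$ and works for every $P$ of degree $k$. There are two main results.

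* The largest possible dimension is $(n+s)(2s-(k-1)m)+1$, and essentially one equation attains it. This exceeds (2) by $\epsilon(n-m)(s+2n)$.
* Suppose we also require a block Kronecker pencil of every $P$ to belong to the ansatz. Even then (2) is not maximal if $1\le\epsilon\le\eta+1$ and $n/m$ is large, and in this range we find the exact maximum. It is attained by spaces that keep the shift rule for minimal indices and have a linearization condition independent of $P$. For instance, $\mathbb G_1(P)$ is optimal under this requirement exactly when $k\ge3$ or $n\le4m+1$.

The second construction uses dual minimal bases of higher degree. Such bases were used for $\ell$-ifications in [4, 6], and a change of dual minimal bases in (1) is suggested in [7, Remark 1]. The upper bounds adapt two classical tools for spaces of constant matrices: the block identities of Flanders [8] and trace orthogonality as in [12].

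Section 2 fixes the notation. Section 3 solves the unrestricted problem. Section 4 introduces the second family, Section 5 proves the corresponding upper bound, and Section 6 concludes.

## 2. Basic Notation

Throughout, $1\le m<n$, $k\ge2$, $p=m+s$ and $q=n+s$. We write $\mathbb R_d[\lambda]^{m\times n}$ for the matrix polynomials of degree at most $d$, and $\mathbb F=\mathbb R(\lambda)$. A pencil has degree at most one. "Almost every" refers to Lebesgue measure.

We use the following facts on minimal bases [9]. The rows $N_i$ of a matrix polynomial form a minimal basis if and only if they are independent at every complex point and their leading coefficients are independent. Every polynomial vector in their span is then a polynomial combination $\sum f_iN_i$, of degree $\max_i(\deg f_i+\deg N_i)$. This has two consequences.

* A space spanned by polynomial vectors of degree at most $d$ has a minimal basis of degree at most $d$.
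* In a $w$-dimensional subspace of $\mathbb F^\ell$, the polynomial vectors of degree at most $d$ form a real space of dimension at most $(d+1)w$. The bound is $dw$ if the subspace contains no nonzero constant vector.

Two minimal bases are *dual* if each spans the annihilator of the other. For any two lists of positive integers with equal sums, there are dual minimal bases with these degrees [3, Thm. 6.1].

### 2.1. Linearizations and Ansatz Spaces

A $p\times q$ pencil $\mathcal L$ is a *linearization* of $P$ if it is unimodularly equivalent to $I_s\oplus P$. It is *strong* if, in addition, $\lambda\mathcal L(1/\lambda)$ is a linearization of $\lambda^kP(1/\lambda)$. By [5], $\mathcal B(M)$ is a strong linearization of $\Phi(M)$. Its right and left minimal indices are those of $\Phi(M)$ increased by $\epsilon$ and $\eta$, respectively.

**Definition 1 (Ansatz).** An *ansatz of order $s$* is a subspace $\mathbb U\subseteq\mathbb R_1[\lambda]^{p\times q}$ with a surjective linear map $\pi:\mathbb U\to\mathbb R_k[\lambda]^{m\times n}$ such that, for every $P$ of degree $k$, almost every pencil in
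$$\mathbb V(P)=\{\mathcal L\in\mathbb U:\ \pi(\mathcal L)=\alpha P\text{ for some }\alpha\in\mathbb R\}$$
is a strong linearization of $P$. Applying one strict equivalence to all of $\mathbb U$ gives an *equivalent* ansatz.

We write $\mathbb U_0=\ker\pi$, so that $\dim\mathbb V(P)=\dim\mathbb U_0+1$. For equation (1), $\mathbb U$ is the set of solutions for all right-hand sides and $\pi(\mathcal L)=\alpha P$.

**Definition 2 (Kronecker Type).** An ansatz of order $\epsilon n+\eta m$ has *Kronecker type $(\epsilon,\eta)$* if it is equivalent to one in which, for every $P$ of degree $k$, the set $\pi^{-1}(P)$ contains a pencil $\mathcal B(M)$ with $\Phi(M)=P$.

**Lemma 1.** *In any ansatz, $\operatorname{rank}\mathcal L(\mu)\le s$ whenever $\mathcal L\in\mathbb U$, $\mu\in\mathbb R$ and $\pi(\mathcal L)(\mu)=0$.*

*Proof.* If $\pi(\mathcal L)$ has degree $k$, then $\mathcal L$ is a limit of linearizations of $\pi(\mathcal L)$, and these have rank $s$ at $\mu$. Otherwise choose $\mathcal L'$ with $\pi(\mathcal L')=(\lambda-\mu)^kE$ for a constant $E\ne0$. Apply the first case to $\mathcal L+\tau\mathcal L'$ and let $\tau\to0$. ∎

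## 3. The Maximal Ansatz Spaces $\mathbb H_s(P)$

In this section $t=s-(k-1)m=p-km$.

**Definition 3.** For $t\ge0$, let $\mathbb H_s(P)$ be the space of $p\times q$ pencils with
$$\big[\,\Lambda_{k-1}^T\otimes I_m\ \ \ 0_{m\times t}\,\big]\,\mathcal L=\big[\,\alpha P\ \ \ 0_{m\times s}\,\big]\quad\text{for some }\alpha\in\mathbb R. \tag{3}$$

For $t=0$ this is $\mathbb G_k(P)$. In general the last $t$ rows of $\mathcal L$ are free.

**Theorem 1 (Linearizations are Generic in $\mathbb H_s(P)$).** *Let $m<n$ and $s\ge(k-1)m$. Then (3) defines an ansatz, and $\dim\mathbb H_s(P)=q(s+t)+1$.*

*Proof.* The left-hand side of (3) maps the pencils onto $\mathbb R_k[\lambda]^{m\times q}$. Hence (3) is solvable for every right-hand side, and the dimension is $2pq-(k+1)mq+1=q(s+t)+1$.

A solution has arbitrary last $t$ rows $R$. Its first $km$ rows are
$$T=\big[\,M\ \ \ (L_{k-1}^T\otimes I_m)C\,\big],\qquad(\Lambda_{k-1}^T\otimes I_m)M=\alpha P,\quad C\in\mathbb R^{(k-1)m\times s}.$$
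Almost always $\alpha\neq0$ and $C$ has full row rank. Then $T$ is strictly equivalent to a block Kronecker pencil of $\alpha P$ followed by $t$ zero columns. This settles the case $t=0$.

Let $t>0$ and let $\Xi$ be a right minimal basis of $T$. Since $m<n$, it has at least $t+1$ columns. For each $\mu\in\mathbb C\cup\{\infty\}$, the complex pencils $R$ with $\operatorname{rank}R(\mu)\Xi(\mu)<t$ therefore form a variety of codimension at least two. At $\infty$ we use here the coefficient of $\lambda$ in $R$ and the leading coefficients of the columns of $\Xi$. The union over $\mu$ lies in a proper subvariety, so almost every real $R$ avoids it.

For such an $R$, complete $\Xi$ to a unimodular matrix $[\Xi_1\ \ \Xi]$. Then
$$\mathcal L\,[\Xi_1\ \ \Xi]=\begin{bmatrix}T\Xi_1&0\\R\Xi_1&R\Xi\end{bmatrix}.$$
Unimodular column operations reduce $R\Xi$ to $[I_t\ \ 0]$ and remove $R\Xi_1$. So $\mathcal L$ has the invariant factors of $T$ and $t$ further factors $1$, which makes it a linearization of $P$. The same argument, with each column of $\Xi$ reversed, applies to the reversals. ∎

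### 3.1. The Upper Bound

**Theorem 2 (Maximality and Uniqueness of $\mathbb H_s(P)$).** *Let $m<n$. Every ansatz of order $s$ satisfies $s\ge(k-1)m$ and*
$$\dim\mathbb V(P)\le(n+s)\big(2s-(k-1)m\big)+1 .$$
*Equality holds if and only if the ansatz is equivalent to (3).*

*Proof.* We bound the first $p$ columns of the pencils in $\mathbb U_0$ in Steps 1–3, and the remaining columns in Step 4. Write $\widetilde{\mathcal L}$ for the first $p$ columns of $\mathcal L$.

*Step 1: a trace identity.* Let $\mathbb U'$ consist of the $\mathcal L\in\mathbb U$ with $\pi(\mathcal L)=[\,Q_{\mathcal L}\ \ 0\,]$, where $Q_{\mathcal L}$ is $m\times m$. Let $f=\prod_{i=1}^k(\lambda-\mu_i)$ with distinct real $\mu_i$. Choose a strong linearization $\mathcal L_0\in\mathbb U'$ of $[fI_m\ \ 0]$ with $Q_{\mathcal L_0}=fI_m$, and any $\mathcal L_1\in\mathbb U'$ with $Q_{\mathcal L_1}=I_m$.

The Kronecker form of $\mathcal L_0$ consists of $D=\bigoplus_i(\lambda-\mu_i)I_m$ and $n-m$ blocks $L_j$. In particular $t\ge0$. Moving the last column of each block $L_j$ to the end, we may assume that
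$$\widetilde{\mathcal L}_0=D\oplus S,\qquad S\in\mathbb R_1[\lambda]^{t\times t},\quad\det S=\pm1 .$$

The polynomial $\det Q$ divides every $p\times p$ minor of a linearization of $[Q\ \ 0]$, and this passes to limits. Hence, for $\mathcal L\in\mathbb U'$ near $\mathcal L_0$,
$$\det\widetilde{\mathcal L}=g_{\mathcal L}\det Q_{\mathcal L}. \tag{4}$$
The polynomial $g_{\mathcal L}$ depends analytically on $\mathcal L$, and $g_{\mathcal L_0}=\pm1$.

Let $\mathcal N\in\mathcal L_0+\mathbb U_0$ be close to $\mathcal L_0$. Take the second logarithmic derivative of (4) at $\mathcal N$ in the directions $\mathcal L,\mathcal L'\in\mathbb U'$. Since $g_{\mathcal N}(\mu_i)\ne0$, we find that
$$\operatorname{tr}\big(\widetilde{\mathcal N}^{-1}\widetilde{\mathcal L}\,\widetilde{\mathcal N}^{-1}\widetilde{\mathcal L}'\big)-f^{-2}\operatorname{tr}(Q_{\mathcal L}Q_{\mathcal L'})\quad\text{has no pole at }\mu_1,\dots,\mu_k. \tag{5}$$

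*Step 2: a bilinear form.* On the $p\times p$ pencils define the symmetric form
$$\omega(H,H')=\sum_i\operatorname{Res}_{\mu_i}\operatorname{tr}\big(\widetilde{\mathcal L}_0^{-1}H\widetilde{\mathcal L}_0^{-1}H'\big).$$
Partition $H$ like $D\oplus S$, write $H_{11}=FD+G$ with constant $F,G$, and put $E_i=e_i\otimes I_m$. Then
$$\omega(H,H)=2\operatorname{tr}(FG)+2\sum_i\operatorname{tr}\big(E_i^TH_{12}(\mu_i)S(\mu_i)^{-1}H_{21}(\mu_i)E_i\big).$$
So the radical of $\omega$ is
$$\mathcal R=\left\{\begin{bmatrix}0&DB\\CD&H_{22}\end{bmatrix}:\ B,C\text{ constant}\right\},\qquad\dim\mathcal R=2pt,$$
and the quotient by $\mathcal R$ has dimension $2kmp$.

By (5), $\omega(\widetilde{\mathcal L},\widetilde{\mathcal L}')$ is the sum of the finite residues of $f^{-2}\operatorname{tr}(Q_{\mathcal L}Q_{\mathcal L'})$. This sum involves only the coefficients of $\lambda^k$ and $\lambda^{k-1}$ in $Q_{\mathcal L}$ and $Q_{\mathcal L'}$. Thus $\omega$ has rank at most $2m^2$ on the image of $\mathbb U'$ in the quotient. On a $u$-dimensional subspace of the quotient its rank is at least $2u-2kmp$. The image of $\mathbb U'$ therefore has dimension at most $kmp+m^2$.

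If $\mathcal L\in\mathbb U'$ and $\widetilde{\mathcal L}\in\mathcal R$, then $\widetilde{\mathcal L}_0^{-1}\widetilde{\mathcal L}\widetilde{\mathcal L}_0^{-1}$ is polynomial. By (5), $f^2$ divides $Q_{\mathcal L}$, so $Q_{\mathcal L}=0$. Consequently the image of $\mathbb U_0$ has codimension $(k+1)m^2$ in that of $\mathbb U'$. Its dimension is at most $kmp-km^2=kms$.

*Step 3: the part inside the radical.* Put $\mathcal R_0=\widetilde{\mathbb U}_0\cap\mathcal R$ and $H=\widetilde{\mathcal L}_1$. For small $R\in\mathcal R$ we have
$$\widetilde{\mathcal L}_0+R=\begin{bmatrix}I&0\\C&I\end{bmatrix}\begin{bmatrix}D&0\\0&S+R_{22}-CDB\end{bmatrix}\begin{bmatrix}I&B\\0&I\end{bmatrix}.$$
Hence
$$\psi(R)=\operatorname{Res}_{\mu_1}\operatorname{tr}\big(((\widetilde{\mathcal L}_0+R)^{-1}H)^2\big)$$
is analytic near $0\in\mathcal R$. By (5) it is constant on $\mathcal R_0$ near $0$, so its Hessian at $0$ vanishes on $\mathcal R_0$.

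Now restrict to $R_{22}=0$, $B=E_1B'$ and $C=C'E_1^T$, with $B'\in\mathbb R^{m\times t}$ and $C'\in\mathbb R^{t\times m}$. With $T_1=E_1^TH_{11}(\mu_1)E_1$, the factorization gives
$$\psi=\text{const}+2\operatorname{tr}\Big(\big(E_1^TH_{12}(\mu_1)-T_1B'\big)S(\mu_1)^{-1}\big(H_{21}(\mu_1)E_1-C'T_1\big)\Big).$$
The matrix $T_1$ is nonsingular. To see this, evaluate (4) for $\mathcal L_0+\tau\mathcal L_1$ at $\mu_1$ and compare the coefficients of $\tau^m$.

So the Hessian has rank at least $2mt$, and $\dim\mathcal R_0\le2pt-mt$. Together with Step 2,
$$\dim\widetilde{\mathbb U}_0\le kms+(2p-m)t=p(s+t). \tag{6}$$

*Step 4: the remaining columns.* Let $\mathcal Z\subseteq\mathbb R_1[\lambda]^p$ be the real span of the columns of all $\mathcal K\in\mathbb U_0$ with $\widetilde{\mathcal K}=0$. Suppose that $\mathcal L\in\mathbb U$ and $\nu\in\mathbb R$ satisfy $\pi(\mathcal L)(\nu)=0$ and $\operatorname{rank}\widetilde{\mathcal L}(\nu)\ge s$. Lemma 1, applied to $\mathcal L$ and $\mathcal L+\mathcal K$, gives
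$$\mathcal Z(\nu)\subseteq\operatorname{range}\widetilde{\mathcal L}(\nu)=\operatorname{range}\mathcal L(\nu),\qquad\operatorname{rank}\mathcal L(\nu)=s. \tag{7}$$

Taking $\mathcal L=\mathcal L_0$ shows that the $i$th block of $m$ entries of any $z\in\mathcal Z$ vanishes at $\mu_i$. For $\nu\neq\mu_1$ close to $\mu_1$, taking $\mathcal L=\mathcal L_0-f(\nu)\mathcal L_1$ shows that $\dim\mathcal Z(\nu)\le s$. If $z(\nu)=0$, then $z=(\lambda-\nu)z_0$ with $z_0$ constant, and the first $km$ entries of $z_0$ vanish. Hence $\dim\mathcal Z\le s+t$, and by (6),
$$\dim\mathbb U_0\le p(s+t)+(q-p)\dim\mathcal Z\le q(s+t).$$
This is the asserted bound.

*Step 5: equality.* Theorem 1 shows that (3) attains the bound. Conversely, assume equality. Since $q>p$, we have $\dim\mathcal Z=s+t$, and $\dim\mathcal Z(\nu)=s$ for all $\nu\ne\mu_1$ near $\mu_1$.

Apply the Kronecker form to a pencil whose columns are a basis of $\mathcal Z$. After a constant row transformation, the annihilator of $\mathcal Z$ over $\mathbb F$ is spanned by the rows of
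$$\Upsilon=[\,\Lambda_{\eta_1}^T\oplus\dots\oplus\Lambda_{\eta_m}^T\ \ \ 0\,].$$
From $\Upsilon\mathcal Z=0$ we get
$$\textstyle\sum_i(\eta_i+2)\le2p-(s+t)=(k+1)m. \tag{8}$$

For the above $\nu$, (7) yields $\Upsilon(\nu)\mathcal L(\nu)=0$ on a dense subset of $\{\mathcal L\in\mathbb U:\pi(\mathcal L)(\nu)=0\}$, and hence on all of it. For constant $A$, choose $\mathcal L_A\in\pi^{-1}(A)$ depending linearly on $A$, and put $\Psi(A)=\Upsilon\mathcal L_A$. If $\pi(\mathcal L)=P$, we apply the previous observation to $\mathcal L-\sum_j\nu^j\mathcal L_{P_j}$ for infinitely many $\nu$ and obtain
$$\Upsilon\mathcal L=\textstyle\sum_j\lambda^j\Psi(P_j).$$

No row of $\Psi$ vanishes identically, because $\mathcal L_0$ has full row rank. The $i$th row of $\lambda^k\Psi(A)$ has degree at most $\eta_i+1$, so $\eta_i\ge k-1$. By (8), all $\eta_i$ equal $k-1$, and $\Psi(A)$ is constant. Comparing dimensions gives $\mathbb U_0=\{\mathcal L:\Upsilon\mathcal L=0\}$.

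For $\mathcal L\in\mathbb V(P)$, therefore, $m$ rows of $\mathcal L(0)$ form $\alpha\Psi(P_0)$ and the other $s$ rows are free. Almost every such $\mathcal L$ is a linearization of $P$, so $\Psi$ preserves rank.

We finish with the usual argument for rank preservers (cf. [11]). For $0\ne x\in\mathbb R^m$, the matrices $\Psi(xy^T)$ form an $n$-dimensional space of matrices of rank at most one. Since $n>m$, they have a common column space. Thus $\Psi(e_iy^T)=u_iy^TV_i$, and the $u_i$ are independent because $\Psi$ attains rank $m$. Taking $x=\sum e_i$ shows that the $V_i$ are proportional.

Hence $\Psi(A)=UAV$ with $U$ nonsingular and $\operatorname{rank}V=n$. Multiply on the left by $(I_k\otimes U^{-1})\oplus I_t$, and on the right by a nonsingular matrix taking $V$ to $[I_n\ \ 0]$. This yields (3). ∎

Comparing with (2) gives the following.

**Corollary 1.** *Let $m<n$ and $s=\epsilon n+\eta m$. Then*
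$$\dim\mathbb H_s(P)-\dim\mathbb G_{\eta+1}(P)=\epsilon(n-m)(s+2n).$$
*Thus $\mathbb G_k(P)$ is the only block Kronecker ansatz space of maximal dimension for its order.*

The larger dimension can cost the minimal indices.

**Example 1.** The polynomials $[\lambda^2\ \ \lambda\ \ 1]$ and $[\lambda^2\ \ 1\ \ 0]$ have right minimal indices $(1,1)$ and $(0,2)$. The rows $r_i$ of $L_2\oplus L_2$ satisfy
$$\lambda r_1+r_3=[-\lambda\ \ \lambda^2\ \ 0\ \ {-1}\ \ \lambda\ \ 0],\qquad\lambda r_2+r_1=[-1\ \ 0\ \ \lambda^2\ \ 0\ \ 0\ \ 0].$$
So, for both polynomials, $\mathbb H_3(P)$ contains a pencil strictly equivalent to $L_2\oplus L_2$. A $4\times6$ pencil has this Kronecker form exactly when it has no null vector of degree at most one, which amounts to the nonvanishing of one determinant. Hence almost every pencil in either space has minimal indices $(2,2)$.

## 4. The Spaces $\mathbb E_{\eta+1}(P)$ and their Minimal Indices

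From now on $k=\epsilon+\eta+1$ with $\epsilon\ge1$, and $s=a+b$. Put
$$J=\eta+2,\qquad c=\lceil b/J\rceil,\qquad r=b-(c-1)J\in\{1,\dots,J\},$$
$$\zeta=b-c,\qquad\theta=n-2m-c,\qquad\beta=(c-1)\max\{J-1-r,0\}.$$

The idea is to replace the $b$ linear rows of $K_1$ by only $c$ rows of higher degree. Let $(j_1,\dots,j_c)=(J,\dots,J,r)$. These numbers sum to $\epsilon n$, so there are dual minimal bases
$$N\in\mathbb R[\lambda]^{c\times(n+c)},\qquad\Gamma\in\mathbb R[\lambda]^{(n+c)\times n},\qquad N\Gamma=0,$$
where $N$ has row degrees $j_i$ and every column of $\Gamma$ has degree $\epsilon$. Fix such a pair and set
$$Y_1=\textstyle\bigoplus_i\Lambda_{j_i-1}^T\quad(c\times b),\qquad K_3=\bigoplus_iL_{j_i-1}^T\quad(b\times\zeta).$$

**Definition 4.** Let $\mathbb E_{\eta+1}(P)$ be the space of $p\times q$ pencils with
$$(Y\oplus Y_1)\,\mathcal L\,(\Gamma\oplus I_{s-c})=\alpha P\oplus0_{c\times(s-c)}\quad\text{for some }\alpha\in\mathbb R. \tag{9}$$

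**Theorem 3 (Characterization of $\mathbb E_{\eta+1}(P)$).** *Equation (9) is solvable for all $\alpha\in\mathbb R$ and $P\in\mathbb R_k[\lambda]^{m\times n}$. Its solutions are the pencils*
$$\mathcal L=\left[\begin{array}{c|c}\begin{matrix}M\\M'\end{matrix}&(K_2\oplus K_3)C\end{array}\right],\qquad YM\Gamma=\alpha P,\qquad Y_1M'=\Theta N, \tag{10}$$
*where $C\in\mathbb R^{(s-c)\times(s-c)}$ and $\Theta$ is a $c\times c$ matrix polynomial with $\deg\Theta_{il}\le j_i-j_l$. For $P$ of degree $k$,*
$$\dim\mathbb E_{\eta+1}(P)=\dim\mathbb G_{\eta+1}(P)+\zeta\theta+\beta .$$

*Proof.* The columns of $K_2\oplus K_3$ are a minimal basis of the null space of $Y\oplus Y_1$. The rows of $N$ are one of the left null space of $\Gamma$. This gives (10).

The map $\mathcal L\mapsto(Y\oplus Y_1)\mathcal L$ has a kernel of dimension $(s-c)q$. Its image consists of all matrices whose first $m$ rows have degree at most $J-1$ and whose other rows have degrees at most $j_1,\dots,j_c$.

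On row vectors of degree at most $J-1$, the map $y\mapsto y\Gamma$ has a kernel of dimension $\sum(J-j_i)=Jc-b$. Its image has dimension $Jn+b=(k+1)n$, so it is all of $\mathbb R_k[\lambda]^{1\times n}$. This proves solvability.

Finally, $\Theta$ has $\sum_{i,l}\max\{j_i-j_l+1,0\}=c^2+\beta$ free coefficients. Therefore
$$\dim\mathbb E_{\eta+1}(P)=(s-c)(s+n)+m(Jc-b)+c^2+\beta+1 .$$
Subtract (2) and use $mJ=a+2m$. ∎

The degree bounds make $\det\Theta$ a constant.

**Theorem 4 (Linearization Condition for $\mathbb E_{\eta+1}(P)$).** *Let $P$ have degree $k$, and let $\mathcal L$ be as in (10) with $\alpha\det C\det\Theta\neq0$. Then $\mathcal L$ is a strong linearization of $P$. Its right and left minimal indices are those of $P$ increased by $\epsilon$ and $\eta$, respectively. Moreover, (9) defines an ansatz of Kronecker type $(\epsilon,\eta)$.*

*Proof.* Constant column operations bring $\mathcal L$ to
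$$\begin{bmatrix}[\,M\ \ 0\,]&K_2\\K'&0\end{bmatrix},\qquad K'=[\,M'\ \ K_3\,]\in\mathbb R_1[\lambda]^{b\times(b+n)}.$$
Since $Y_1M'=\Theta N$ has full row rank, so does $K'$. Since $Y_1M'\Gamma=0$, we have $M'\Gamma=-K_3\Gamma'$ for a matrix polynomial $\Gamma'$ of degree at most $\epsilon$.

Then $\widehat\Gamma=\left[\begin{smallmatrix}\Gamma\\\Gamma'\end{smallmatrix}\right]$ is a right minimal basis of $K'$ with $n$ columns of degree $\epsilon$. The Kronecker form of $K'$ thus contains $n$ blocks $L_\epsilon$, and these fill it.

Hence $G_1K'G_2=K_1$ and $\widehat\Gamma=G_2XV$ with nonsingular constant $G_1,G_2,V$. Replacing $G_1$ by $(I\otimes V^{-1})G_1$ and $G_2$ by $G_2(I\otimes V)$, we may take $V=I$. So $\mathcal L$ is strictly equivalent to $\mathcal B([M\ \ 0]G_2)$, and
$$\Phi([M\ \ 0]G_2)=YM\Gamma=\alpha P .$$
The first two claims now follow from [5].

The hypothesis holds for almost every solution, so (9) defines an ansatz. The strict equivalence depends only on $M'$ and $C$. Keeping these fixed while $M$ varies shows that the ansatz has Kronecker type $(\epsilon,\eta)$. ∎

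**Example 2.** Let $\epsilon=1$, $\eta=0$ and $n=2c$. Split the coefficients of a quadratic $P$ into halves $P_i=[A_i\ \ B_i]$, and take
$$N=[\,1\ \ {-\lambda}\ \ \lambda^2\,]\otimes I_c,\qquad\Gamma=\begin{bmatrix}\lambda&0\\1&\lambda\\0&1\end{bmatrix}\otimes I_c .$$
Up to a row permutation, $\mathbb E_1(P)$ consists of the pencils
$$\begin{bmatrix}\alpha(\lambda A_2+A_1-B_2)&\alpha(\lambda B_2+A_0)&\alpha(\lambda(B_1-A_0)+B_0)&0\\-F_1&-F_2&\lambda\Theta-F_3&-C\\\lambda F_1+\Theta&\lambda(F_2-\Theta)&\lambda F_3&\lambda C\end{bmatrix}$$
with arbitrary $c\times c$ matrices $F_1,F_2,F_3,\Theta,C$. The dimension is $\frac54n^2+1$, while $\dim\mathbb G_1(P)=n^2+mn+1$. For $m=1$ and $n=6$, the spaces $\mathbb G_1(P)$, $\mathbb E_1(P)$ and $\mathbb H_6(P)$ of $7\times12$ pencils have dimensions $43$, $46$ and $133$.

## 5. Maximal Ansatz Spaces of Kronecker Type

**Theorem 5 (Upper Bound for Kronecker Type).** *Let $m<n$ and $\epsilon\ge1$. Every ansatz of Kronecker type $(\epsilon,\eta)$ satisfies*
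$$\dim\mathbb V(P)-\dim\mathbb G_{\eta+1}(P)\le\begin{cases}\zeta\theta+\beta&\text{if }\theta\ge a,\\a(s+2m-n)+\beta&\text{if }\theta<a.\end{cases}$$
*In particular, $\mathbb E_{\eta+1}(P)$ has maximal dimension for its Kronecker type whenever $\theta\ge a$, that is, whenever $n-\lceil\epsilon n/(\eta+2)\rceil\ge(\eta+2)m$.*

We need two lemmas. The first is a matrix version of the count of vanishing orders that is familiar from Clifford's theorem on algebraic curves.

**Lemma 2.** *Let $G$ be an $\ell_1\times\ell_2$ matrix of rank $\rho$ over $\mathbb F$, with entries in a $d$-dimensional real space $\mathsf T\subset\mathbb R[\lambda]$. Suppose that its rows are independent over $\mathbb R$, and so are its columns. Then $\ell_1+\ell_2\le(d+1)\rho$.*

*Proof.* Write $G=G_1G_2$ with polynomial factors of inner size $\rho$. Choose $\mu\in\mathbb R$ such that $G(\mu)$ has rank $\rho$ and the Wronskian of $\mathsf T$ is nonzero at $\mu$. Then no nonzero element of $\mathsf T$ vanishes to order $d$ at $\mu$.

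Consider the real combinations of the rows of $G_1$ that vanish to order at least $i$ at $\mu$. Let $\mathsf R_i\subseteq\mathbb R^{1\times\rho}$ be the space of their coefficients of $(\lambda-\mu)^i$. Define $\mathsf S_i\subseteq\mathbb R^\rho$ in the same way from the columns of $G_2$. Then
$$\textstyle\sum_i\dim\mathsf R_i=\ell_1,\qquad\sum_i\dim\mathsf S_i=\ell_2,\qquad\mathsf R_i\mathsf S_j=0\ \text{ for }i+j\ge d .$$
Both $\mathsf R_0$ and $\mathsf S_0$ have dimension $\rho$, so $\mathsf R_i$ and $\mathsf S_i$ vanish for $i\ge d$. Now sum the inequalities $\dim\mathsf R_i+\dim\mathsf S_{d-i}\le\rho$ over $i=0,\dots,d$. ∎

**Lemma 3.** *Let $W'\subseteq W\subseteq\mathbb F^b$ have dimensions $w\le z$. Suppose that $W$ contains no nonzero constant vector, and that its annihilator is spanned by polynomial rows of degree at most $J-1$. Then:*

1. *$z\le\zeta$, and the rows of degree at most $J-2$ that annihilate $W$ form a real space of dimension at most $(J-1)b-Jz$;*
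2. *$\dim\{g\in\mathbb R^{b\times b}:gW'\subseteq W\}\le b^2-w(b+c)+\beta$.*

*Proof.* Let $\Omega$ be a minimal basis of the annihilator, with $b-z$ rows $\Omega_i$ of degrees $\kappa_i\le J-1$. The map $y\mapsto\Omega y$ is injective on $\mathbb R^b$, so
$$b\le\textstyle\sum_i(\kappa_i+1)\le J(b-z).$$
Thus $b-z\ge c$. The space in the first claim has dimension $\sum_i(J-1-\kappa_i)\le J(b-z)-b$, which proves that claim.

For the second claim, let $\mathsf B_i\subseteq\mathbb R^b$ be the space of constant vectors annihilated by $\Omega_1,\dots,\Omega_i$. Put $\mathsf T_i=\Omega_i\mathsf B_{i-1}$ and $d_i=\dim\mathsf T_i$. Then $d_i\le J$ and $\sum d_i=b$.

Let $\mathsf G_i$ be the space of rows in $\mathsf T_i^{1\times b}$ that annihilate $W'$. If $gW'\subseteq W$ and $g$ has range in $\mathsf B_{i-1}$, then $\Omega_ig\in\mathsf G_i$. This row is zero exactly when $g$ has range in $\mathsf B_i$. So the dimension in question is at most $\sum_i\dim\mathsf G_i$.

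Fix $i$, put $d=d_i$, and let the rows of $G$ be a real basis of $\mathsf G_i$. Let $w+h$ be the dimension of the null space of $G$ over $\mathbb F$. Let $e$ be the dimension of the real space $\mathsf C$ of constant vectors in it. Clearly $e\le w+h$. Also, $\Omega$ maps this null space onto a space of dimension at most $h$. That space contains the $e$-dimensional real space $\Omega\mathsf C$ of vectors of degree at most $J-1$, so $e\le Jh$.

Lemma 2, applied to $G$ restricted to a complement of $\mathsf C$, gives
$$\dim\mathsf G_i+b-e\le(d+1)(b-w-h).$$
This also holds if $\mathsf G_i=0$. Therefore
$$db-\dim\mathsf G_i\ge(d+1)(w+h)-e\ge dw+\max\{dh,\ w-(J-1-d)h\}.$$
Put $h_0=\lfloor w/(J-1)\rfloor$. Distinguishing $h\le h_0$ from $h>h_0$, we see that the maximum is at least
$$\varphi(d)=\min\{w,\ \ w-(J-1-d)h_0,\ \ d(h_0+1)\}.$$
The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(J-1)=\varphi(J)=w$. Hence $\sum_i\varphi(d_i)\ge(c-1)w+\varphi(r)$.

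It remains to check that $\varphi(r)\ge w-\beta$, and we may assume $r<J-1$. From $w\le\zeta=(c-1)(J-1)+r-1$ we get $h_0\le c-1$, so the second term of the minimum is at least $w-\beta$. If $h_0=c-1$, the third term is $rc>\zeta-\beta$. Otherwise it is
$$(J-1)(h_0+1)-(J-1-r)(h_0+1)>w-\beta .$$
Summing over $i$ gives $b^2-\sum_i\dim\mathsf G_i\ge bw+cw-\beta$. ∎

*Proof of Theorem 5.*

*Step 1: normalization.* Pass to an equivalent ansatz as in Definition 2. The pencils $M$ with $\mathcal B(M)\in\mathbb U$ and $\pi(\mathcal B(M))=\Phi(M)$ form an affine space, which $\Phi$ maps onto $\mathbb R_k[\lambda]^{m\times n}$. It therefore contains some $M_*$ with $\Phi(M_*)=0$.

By [7, Sec. 3], every such pencil has the form $M_*=B_1K_1+K_2B_2$ with constant $B_1,B_2$. So one strict equivalence takes each $\mathcal B(M)$ to $\mathcal B(M-M_*)$. We may thus assume that $\mathcal B(0)\in\mathbb U_0$, and that there is a linear map $P\mapsto M_P$ with
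$$M_P\oplus0_{b\times a}\in\pi^{-1}(P),\qquad\Phi(M_P)=P .$$

*Step 2: block identities.* Let $\mathcal S$ be the $\mathbb F$-span of $\mathbb U_0$ and of the matrices $(\lambda M_P-M_{\lambda P})\oplus0$ with $\deg P<k$. At all but finitely many real $\mu$, an element of $\mathcal S$ has the same value as some $\mathcal L\in\mathbb U$ with $\pi(\mathcal L)(\mu)=0$. By Lemma 1, all elements of $\mathcal S$ have rank at most $s$.

The element $\mathcal B(0)$ has rank $s$ and factors as
$$\mathcal B(0)=F_1F_2,\qquad F_1=K_2\oplus I_b,\qquad F_2=\begin{bmatrix}0&I_a\\K_1&0\end{bmatrix}.$$
Choose a left inverse $F_1^+$ and a right inverse $F_2^+$ over $\mathbb F$. For $H\in\mathcal S$ write
$$\begin{bmatrix}F_1^+\\ [\,Y\ \ 0\,]\end{bmatrix}H\begin{bmatrix}F_2^+&\left[\begin{smallmatrix}X\\0\end{smallmatrix}\right]\end{bmatrix}=\begin{bmatrix}A(H)&B(H)\\C(H)&D(H)\end{bmatrix}.$$
The outer factors are invertible, and $\mathcal B(0)$ becomes $I_s\oplus0$. The Schur complement $\tau D-\tau^2C(I+\tau A)^{-1}B$ of $\mathcal B(0)+\tau H$ must vanish. Hence
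$$D(H)=0,\qquad C(H)B(H)=0,\qquad C(H)A(H)B(H)=0. \tag{11}$$
Partition $H$ like $\mathcal B(0)$, and split $B$ and $C$ according to $\mathbb F^s=\mathbb F^a\oplus\mathbb F^b$. Since $D(H)=0$,
$$K_2B_a=H_{11}X,\qquad B_b=H_{21}X,\qquad C_a=YH_{12},\qquad C_bK_1=YH_{11}. \tag{12}$$

Put
$$\mathbb U_1=\{H\in\mathbb U_0:C(H)=0\},\qquad\mathbb U_2=\{H\in\mathbb U_1:B(H)=0\}.$$
Let $W\subseteq\mathbb F^s$ be the common null space of all $C(H)$ with $H\in\mathcal S$. Let $W'$ be the $\mathbb F$-span of the columns of all $B(H')$ with $H'\in\mathbb U_1$. Applying (11) to $H+\tau'H'+\tau''H''$ and comparing coefficients gives
$$W'\subseteq W,\qquad A(H'')W'\subseteq W\quad\text{for all }H''\in\mathbb U_2. \tag{13}$$

Let $W_b$ and $W_b'$ be the intersections of $W$ and $W'$ with the summand $\mathbb F^b$. Let $W'_a$ be the projection of $W'$ to $\mathbb F^a$. Put
$$z=\dim W_b,\qquad w=\dim W'_b,\qquad\delta=a-\dim W_a' .$$

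*Step 3: Lemma 3 applies to $W_b'\subseteq W_b$.* The generators of $\mathcal S$ have degree at most two. By (12), their matrices $C_b$ are polynomial of degree at most $\eta+1=J-1$. The rows of these matrices span the annihilator of $W_b$.

Now let $y\in W_b$ be constant. The equation $K_1x=y$ has a polynomial solution $x$ of degree at most $\epsilon-1$, obtained by setting the last block to zero. Setting the first block to zero gives a solution $x'$ that involves only $\lambda^{-1},\dots,\lambda^{-\epsilon}$.

By (12), $Y(\lambda M_P-M_{\lambda P})$ annihilates both solutions. So, for every constant $m\times n$ matrix $E$,
$$\lambda^kYM_Ex=YM_{\lambda^kE}\,x,\qquad\lambda^kYM_Ex'=YM_{\lambda^kE}\,x'.$$
In the first equation, the exponents on the left are at least $k$ and those on the right at most $k-1$. In the second, they are at least $\eta+1$ and at most $\eta$. Hence $YM_Ex=YM_Ex'=0$.

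Write $x-x'=Xv$ with $v\in\mathbb F^n$. Then $Ev=YM_EXv=0$ for all $E$, so $x=x'$. These vectors have no exponent in common, so both vanish and $y=0$.

*Step 4: counting.* We use
$$\dim\mathbb U_0=\dim C(\mathbb U_0)+\dim B(\mathbb U_1)+\dim\mathbb U_2 .$$
For a pencil $H\in\mathbb U_0$, (12) shows that $C_a,C_b,B_a,B_b$ are polynomial, of degrees at most $J-1$, $J-2$, $\epsilon$ and $\epsilon+1$, respectively.

Each row $(y_a,y_b)$ of $C(H)$ annihilates $W$. Thus $y_b$ annihilates $W_b$, and if $y_b=0$ then $y_a$ annihilates $W'_a$. By Lemma 3,
$$\dim C(\mathbb U_0)\le m\big((J-1)b-Jz+J\delta\big). \tag{14}$$

For $H\in\mathbb U_1$, the upper part of each column of $B(H)$ lies in $W'_a$. If it is zero, the lower part lies in $W'_b$, which contains no nonzero constant vector. Hence
$$\dim B(\mathbb U_1)\le n(\epsilon+1)(a-\delta+w). \tag{15}$$

For $H\in\mathbb U_2$, (12) gives $H_{11}=GK_1$ with $G$ constant and $YG=0$, so $H_{11}=0$. Thus
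$$H=\begin{bmatrix}0&K_2g'\\gK_1&Z\end{bmatrix},\qquad A(H)=\begin{bmatrix}g'&0\\Z&g\end{bmatrix},$$
with constant $g,g'$ and a $b\times a$ pencil $Z$. By (13), $gW'_b\subseteq W_b$. If $g$ and $g'$ vanish, then $ZW'_a\subseteq W_b$.

To count such $Z$, choose $a-\delta$ coordinates onto which $W'_a$ projects bijectively. The other columns of $Z$ have $2b\delta$ coefficients. If they vanish, each chosen column of $Z$ lies in $W_b$, which leaves at most $z$ parameters for it. With Lemma 3 we obtain
$$\dim\mathbb U_2\le a^2+b^2-w(b+c)+\beta+2b\delta+(a-\delta)z. \tag{16}$$

Add (14)–(16), use $mJ=a+2m$, and compare with (2). The result is
$$\dim\mathbb V(P)-\dim\mathbb G_{\eta+1}(P)\le\beta+w\theta-2m(z-w)+\delta(a-\theta+\zeta-z),$$
where $0\le w\le z\le\zeta$ and $0\le\delta\le a$.

If $\theta\ge a$, the right-hand side is at most $\beta+z\theta+\theta(\zeta-z)=\beta+\zeta\theta$. If $\theta<a$, it is at most
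$$\beta+za+a(a-\theta+\zeta-z)=\beta+a(s+2m-n).$$
The last assertion of the theorem follows from Theorems 3 and 4. ∎

**Corollary 2.** *Let $m<n$ and $\epsilon\ge1$, and let $d_{\max}$ be the largest value of $\dim\mathbb V(P)$ for an ansatz of Kronecker type $(\epsilon,\eta)$.*

1. *If $\eta=0$ and $k\ge3$, then $d_{\max}=\dim\mathbb G_1(P)$.*
2. *If $k=2$, then $d_{\max}=n^2+mn+1+\lfloor n/2\rfloor\max\{\lfloor n/2\rfloor-2m,0\}$.*
3. *For fixed $m,\epsilon,\eta$,*
$$\lim_{n\to\infty}\frac{d_{\max}}{\dim\mathbb G_{\eta+1}(P)}=1+\frac{(\eta+1)\max\{\eta+2-\epsilon,0\}}{\epsilon(\eta+2)^2}.$$

*Proof.* For $\eta=0$ we have $a=\beta=0$, so the bound of Theorem 5 is attained by $\mathbb E_1(P)$ or $\mathbb G_1(P)$. Here $\theta<0$ if $k\ge3$. If $k=2$, then $\zeta=\lfloor n/2\rfloor$ and $\theta=\zeta-2m$.

For the limit, note that $\dim\mathbb G_{\eta+1}(P)\sim\epsilon^2n^2$ and $\beta=O(n)$. If $\epsilon\ge J$, then $\theta<0$ and the excess is $O(n)$. If $\epsilon<J$, then $\theta\ge a$ for large $n$, and $\zeta\theta\sim\epsilon(1-1/J)(1-\epsilon/J)n^2$. ∎

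## 6. Conclusions

For real $m\times n$ matrix polynomials with $m<n$, we determined the largest ansatz of every order in the sense of Definition 1 and proved that it is unique up to equivalence. It is strictly larger than the block Kronecker ansatz of the same order whenever $\epsilon\ge1$, but it need not retain the minimal indices. The spaces $\mathbb E_{\eta+1}(P)$ do retain them, and they are optimal for their Kronecker type when $\theta\ge\eta m$. By Corollary 2, their advantage over $\mathbb G_{\eta+1}(P)$ approaches a factor of two for $\epsilon=1$, large $\eta$ and sufficiently large $n/m$.

Two questions remain open. For $\epsilon,\eta\ge1$ and $\theta<\eta m$, Theorem 5 bounds the maximum for Kronecker type $(\epsilon,\eta)$ but does not determine it exactly. Also, all of our bounds assume a scalar parameter $\alpha$, so they do not cover rectangular ansatz equations with an ansatz vector.
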